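# A Simple Analysis of the Bidimensional Multi-Armed Bandit Auction for Multi-unit Procurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an auctioneer who procures units from agents with private costs, private capacities and different qualities. Bhat, Jain, Gujar and Narahari proposed the optimal auction 2D-OPT for known qualities and the learning mechanism 2D-UCB for unknown qualities. We give short, self-contained proofs for both from one observation: an index rule buys the same units as a static ranking by the running minima of the indices. In such a ranking, each unit of an agent competes with a single fixed rival unit, so monotonicity in cost and in capacity is immediate. The learning result needs one correction. We show that it is false with the round counter $\ln t$ in the confidence bonus. We prove it with $\ln L$ instead, where $L$ is the demand, and more generally for every index computed from an agent's own rewards.

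## 1 Introduction

A buyer who procures a service repeatedly, such as a requester on a crowdsourcing platform, lacks two kinds of information. Costs and capacities have to be elicited from the suppliers, while qualities have to be learnt from the units bought. The two tasks interfere, because a bid changes what the buyer observes and hence all her later decisions.

Bhat, Jain, Gujar and Narahari [3] address this problem in two stages. For known qualities, they characterize the incentive compatible mechanisms and identify the payments of 2D-OPT by an area computation. For unknown qualities, they introduce *well-behaved* allocation rules, compare two runs of such a rule by a nested induction, and apply the result to 2D-UCB.

We reduce the second stage to the first. Once the rewards are fixed, the learning rule is a static ranking of units, and the allocation of a ranking has an explicit formula. The contributions are as follows, with references to [3] following its arXiv version.

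- For known qualities, the formula gives both the monotonicity and the payments of 2D-OPT. It follows that 2D-OPT is optimal, dominant strategy incentive compatible and individually rational (Theorem 4, which is Theorem 3 of [3]).
- For unknown qualities, one chain of inequalities turns any index rule into a ranking (Lemma 7). This proves that 2D-UCB is stochastic Bayesian incentive compatible and individually rational (Theorem 8, the corrected Theorem 9 of [3]). The proof needs no induction, no comparison of two runs and no independence axiom. For completeness, we also prove the general theorem on well-behaved rules (Theorem 6, here and in [3]).
- The correction, which replaces $\ln t$ by $\ln L$, cannot be omitted. With $\ln t$, no payment rule makes the allocation truthful, whether one index or all indices are updated in each round (Proposition 9).

## 2 Positioning of our Work

The payment formula and the virtual cost bound (Lemmas 1 and 2) go back to Myerson [13]; see also Archer and Tardos [1]. Iyengar and Kumar [9] and Gujar and Narahari [7] extended them to private capacities. We include the few lines of this theory that are needed.

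The closest work on learning is that of Babaioff, Kleinberg and Slivkins [2]. The resampling transformation and the identity behind Lemma 5 are theirs. They prove that a version of UCB1 is monotone by comparing two runs under an independence axiom, and they put the horizon inside the logarithm to secure that axiom. Our proof of Theorem 6 condenses the argument of [2, 3], and Theorem 8 does not use it. Coupling arguments also appear in [6, 10]. Recent papers treat different questions, namely approximate truthfulness with contexts [4] and monotonicity under adversarial rewards [8].

The running minimum is a classical device in the theory of Gittins indices. It is the lower envelope of Mandelbaum [12] and the prevailing charge of Weber [14]. A similar device turns sequential search into a static choice [5, 11]. Our contribution is to use it in place of the coupling, so that both mechanisms and both private parameters are handled by the same formula.

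## 3 Notation and Preliminaries

The auctioneer wants at most $L$ units from agents $1,\dots,n$. Agent $i$ has a unit cost $c_i\in[\underline c_i,\bar c_i]$, a capacity $k_i\in[\underline k_i,\bar k_i]$ and a quality $q_i\in[0,1]$. He bids $b_i=(\hat c_i,\hat k_i)$ and, as in [3], cannot overstate his capacity: $\hat k_i\le k_i$.

A mechanism chooses payments $t_i$ and integers $0\le x_i\le\hat k_i$ with $\sum_i x_i\le L$. Agent $i$ obtains utility $t_i-c_ix_i$. The auctioneer obtains $\sum_i(Rq_ix_i-t_i)$, where $R>0$ is fixed.

Types are independent across agents. Given $k_i$, the cost has distribution function $F_i(\cdot\mid k_i)$ and positive density $f_i(\cdot\mid k_i)$.

**Definition 1 (Incentives and Optimality).** A mechanism is *dominant strategy incentive compatible* (DSIC) if the true bid maximizes an agent's utility whatever the others bid. It is *Bayesian incentive compatible* (BIC) if this holds in expectation against truthful opponents. It is *individually rational* (IR) if a truthful agent never has negative utility. It is *optimal* if it maximizes the auctioneer's expected utility among BIC and IR mechanisms.

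**Definition 2 (Regularity).** The distributions are *regular* if each virtual cost
$$H_i(c,k)=c+\frac{F_i(c\mid k)}{f_i(c\mid k)}$$
is non-decreasing in $c$ and non-increasing in $k$.

Like [3], we assume regularity throughout.

**Definition 3 (Monotonicity).** A function of a bid is *monotone* if it is non-increasing in the cost and non-decreasing in the capacity. An allocation rule is monotone if each $x_i$ is a monotone function of $b_i$ for all fixed bids $b_{-i}$ of the others.

## 4 Auction with Known Qualities

### 4.1 Sufficiency Conditions for Truthfulness and Optimality

We drop the subscript $i$ when only one agent is involved.

**Lemma 1.** *Suppose that an agent's expected allocation $X$ is monotone and his expected payment is*
$$T(\hat c,\hat k)=\hat c\,X(\hat c,\hat k)+\int_{\hat c}^{\bar c}X(z,\hat k)\,dz. \tag{1}$$
*Then the true bid maximizes his expected utility, and the maximum is non-negative.*

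*Proof.* For true type $(c,k)$ and any bid with $\hat k\le k$,
$$T(\hat c,\hat k)-cX(\hat c,\hat k)=\int_c^{\bar c}X(z,\hat k)\,dz-\int_c^{\hat c}\big(X(z,\hat k)-X(\hat c,\hat k)\big)dz\le\int_c^{\bar c}X(z,k)\,dz,$$
because the subtracted integral is non-negative for either order of $c$ and $\hat c$. The right side is non-negative and is the utility of the true bid. ∎

**Lemma 2.** *Every BIC and IR mechanism satisfies $\mathbb E[t_i]\ge\mathbb E[H_ix_i]$. Equality holds if its payments satisfy (1).*

*Proof.* Fix the capacity $k$. Let $X(c)$ and $U(c)$ be the expected allocation and utility of a truthful agent with cost $c$. BIC gives
$$U(c)\ge U(z)+(z-c)X(z). \tag{2}$$
Adding (2) to the same inequality with $c$ and $z$ exchanged shows that $X$ is non-increasing. Summing (2) along ever finer partitions of $[c,\bar c]$ and using $U(\bar c)\ge0$ gives $U(c)\ge\int_c^{\bar c}X(z)\,dz$, which is an equality under (1). By Fubini's theorem,
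$$\mathbb E[t_i-c_ix_i\mid k]\ \ge\ \int_{\underline c}^{\bar c}X(z)F(z\mid k)\,dz=\mathbb E[(H_i-c_i)x_i\mid k].$$
Now average over $k$. ∎

This proof also covers randomized mechanisms, and it uses IR only in expectation.

### 4.2 2D-OPT: A Ranking of Units

Agent $i$ *offers* the units $(i,m)$ for integers $1\le m\le\min(\hat k_i,L)$. We add a dummy agent $0$ who offers $L$ units of score $0$. Buying from him means buying nothing. Fix a priority order on the agents $0,\dots,n$ for breaking ties.

**Definition 4 (Ranking Rule).** For each agent $i$, let $v_{i,1}\ge\dots\ge v_{i,L}$ be values in $\mathbb R\cup\{+\infty\}$ that do not depend on the bids. The rule $\mathrm{RANK}(v)$ gives unit $(i,m)$ the score $v_{i,m}-H_i(b_i)$. It sorts the offered units by decreasing score, then by priority, then by increasing $m$, and buys the first $L$.

**Lemma 3.** *Let $e_1,e_2,\dots$ be the units offered by the agents other than $i$, including the dummy, in sorted order. Under $\mathrm{RANK}(v)$,*
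$$x_i=\#\{\,m\le\min(\hat k_i,L):\ (i,m)\text{ precedes }e_{L+1-m}\,\}. \tag{3}$$
*In particular, $\mathrm{RANK}(v)$ is monotone.*

*Proof.* Exactly $m-1$ units of agent $i$ precede $(i,m)$. So this unit is bought if and only if at most $L-m$ rival units precede it, which is (3). The rival units and their scores do not depend on $b_i$. A lower cost or a higher capacity withdraws no unit of $i$ and, by regularity, lowers none of his scores. ∎

The mechanism **2D-OPT** allocates by $\mathrm{RANK}(v)$ with $v_{i,m}=Rq_i$, the dummy losing ties. It pays $t_i=p_1+\dots+p_{x_i}$, where
$$p_m=\sup\{z\in[\underline c_i,\bar c_i]:\ (i,m)\text{ precedes }e_{L+1-m}\text{ when } i\text{ bids }(z,\hat k_i)\}.$$

This is Algorithm 1 of [3] written unit by unit: $e_{L+1-x_i},\dots,e_L$ are the units that it selects to replace agent $i$. (The two occurrences of "max" in that pseudocode must be read as "min". Prices are capped where the score reaches zero, as in the proof given there.)

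**Theorem 4.** *2D-OPT is optimal, DSIC and IR.*

*Proof.* Fix the bids $b$. By Lemma 3, if agent $i$ raises his cost bid to $z\notin\{p_1,p_2,\dots\}$, he sells $\#\{m\le x_i(b):z<p_m\}$ units. The integral of this count over $[\hat c_i,\bar c_i]$ is $\sum_{m\le x_i}(p_m-\hat c_i)=t_i-\hat c_ix_i$. Thus (1) holds for every $b_{-i}$, and Lemmas 1 and 3 give DSIC and IR.

By Lemma 2, any BIC and IR mechanism gives the auctioneer at most $\mathbb E\sum_i(Rq_i-H_i)x_i$, with equality for 2D-OPT. The sum is the total score of the units bought, which 2D-OPT maximizes at every bid profile. ∎

## 5 Auction with Unknown Qualities

Units are now bought one at a time. A *reward realization* is a table $s\in[0,1]^{n\times L}$ of independent rewards, with mean $q_i$ in row $i$. The entry $s_{i,m}$ is revealed when unit $(i,m)$ is bought.

**Definition 5 (Stochastic BIC).** A mechanism is *stochastic BIC* if the true bid maximizes each agent's utility in expectation over $s$, the mechanism's coins and the types of truthful opponents.

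### 5.1 Sufficiency Conditions for Stochastic BIC

The integral in (1) now depends on unobserved rewards. Algorithms 2 and 3 of [3], adapted from [2], deal with this by the following **transformation** of an allocation rule $x$. It has a parameter $\mu\in(0,1)$.

1. Independently for each agent, start from $\alpha_i=\hat c_i$. Toss a coin with heads probability $\mu$ until it shows tails. After each head, replace $\alpha_i$ by a uniform point of $[\alpha_i,\bar c_i]$.
2. Run $x$ once, on the bids $(\alpha_i,\hat k_i)$.
3. Pay agent $i$ the amount $\hat c_ix_i$. If his first toss was a head, add the premium $(\bar c_i-\hat c_i)x_i/\mu$.

**Lemma 5.** *If $x$ is monotone for every $s$, its transformation is stochastic BIC and IR.*

*Proof.* The premium is non-negative, so IR holds in every outcome. Fix $i$, $b_{-i}$ and $s$, and let $X(\hat c,\hat k)$ be the allocation of $i$ averaged over all coins. We can write $\bar c-\alpha=W(\bar c-\hat c)$, where $W$ is a product of uniform $[0,1]$ variables, one for each head. The law of $W$ does not depend on the bid, so $X$ inherits monotonicity from $x$.

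After a first head, step 1 starts afresh from a uniform point of $[\hat c,\bar c]$. For $\hat c<\bar c$, the expected premium is therefore
$$\mu\cdot\frac{\bar c-\hat c}{\mu}\cdot\frac1{\bar c-\hat c}\int_{\hat c}^{\bar c}X(z,\hat k)\,dz,$$
and for $\hat c=\bar c$ it is zero. So (1) holds, and Lemma 1 gives truthfulness for every $b_{-i}$ and $s$. Average over both. ∎

The rest of this subsection treats the general rules of [3] and is not needed for 2D-UCB. An agent's *record* is the sequence of rewards observed from him so far.

**Definition 6 (Well-Behaved Rule).** Consider a rule that, in each of $L$ rounds, selects a winner from $\{0,\dots,n\}$ as a function of the bids and the records. It is *well-behaved* if, for each agent $i\ge1$:

1. if $i$ wins at given records, he still wins at those records with a lower cost bid;
2. changing the bid and record of $i$ cannot move the win from one of his rivals to another;
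3. for every $s$, his total allocation is non-decreasing in $\hat k_i$.

Property 2 is stated in the form used in the proof of Lemma 5 of [3], which applies it across rounds where the record of $i$ differs. If it is imposed only for changes of the bid, the next theorem fails, by Proposition 9(b).

**Theorem 6.** *The transformation of a well-behaved rule is stochastic BIC and IR.*

*Proof.* By Lemma 5 and property 3, only monotonicity in cost remains. Fix $s$, $b_{-i}$ and $\hat k_i$. The rivals' records change only in rounds that $i$ loses, and by property 2 they determine the winner of such a round. Hence they depend only on the number of rounds that $i$ has lost.

Suppose a higher cost bid sells more than a lower one, and consider the first round after which it is ahead. Before that round, both runs have the same numbers of wins and losses for $i$, and hence the same records. So $i$ wins at these records with the higher cost and loses with the lower one, contrary to property 1. ∎

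### 5.2 2D-UCB: A Ranking in Hindsight

**Definition 7 (Index Rule).** Let $u_{i,1}=+\infty$, and let $u_{i,m+1}$ be any real function of $s_{i,1},\dots,s_{i,m}$. In each of $L$ rounds, every agent presents his first unsold offered unit $(i,m)$, if he has one, with score $u_{i,m}-H_i(b_i)$. The dummy presents a unit of score $0$. The *index rule* buys the presented unit of highest score, breaking ties by priority.

The infinite indices make the rule start with one unit from each agent. Once the dummy wins he wins every remaining round, so the rule stops buying.

The mechanism **2D-UCB** is the transformation of the index rule in which the dummy wins ties and
$$u_{i,m+1}=R\Big(\frac{s_{i,1}+\dots+s_{i,m}}{m}+\delta_m\Big),\qquad \delta_1=\sqrt{\frac{\ln L}{2}},\quad \delta_m=\sqrt{\frac{2\ln L}{m}}\ \ (m\ge2).$$
This is Algorithm 4 of [3], run for $L$ units, with $\ln L$ in place of $\ln t$.

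**Lemma 7.** *For every $s$ and all bids, an index rule buys the same units as $\mathrm{RANK}(v)$, where*
$$v_{i,m}=\min(u_{i,1},\dots,u_{i,m}).$$

*Proof.* For the dummy, put $u=v=H=0$. Both rules buy $L$ units. So it suffices to show that if $(i,m)$ precedes $(j,r)$ in the ranking, the index rule cannot buy $(j,r)$ while $(i,m)$ is unsold.

This is clear if $i=j$. Otherwise choose $r'\le r$ with $u_{j,r'}=v_{j,r}$. For every $m'\le m$,
$$u_{i,m'}-H_i\ \ge\ v_{i,m}-H_i\ \ge\ v_{j,r}-H_j\ =\ u_{j,r'}-H_j,$$
and if equality holds throughout, $i$ has priority over $j$. Thus, until $(i,m)$ is sold, every unit that $i$ presents beats $(j,r')$. Until then $(j,r')$ is not bought, and so neither is $(j,r)$. ∎

**Theorem 8.** *2D-UCB is stochastic BIC and IR, as is the transformation of any index rule.*

*Proof.* For fixed $s$, the values $v_{i,m}$ are non-increasing in $m$ and do not depend on the bids. The rule is therefore monotone by Lemmas 7 and 3, and Lemma 5 applies. ∎

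## 6 Counterexamples

This section justifies the change from $\ln t$ to $\ln L$; no proof above depends on it. As in Algorithm 4 of [3], the counter $t$ starts at $n$, so it is the number of units bought before the current round. The initial bonuses use $t=n$.

**Proposition 9.** *For every $\mu\in(0,1)$, each of the following versions of 2D-UCB has a regular instance on which no payment rule makes it stochastic BIC:*

*(a) the version printed in [3], where the winner of round $t$ has his bonus reset to $\sqrt{2\ln t/n_i}$, with $n_i$ the number of units he has then sold;*

*(b) the version where every agent has the bonus $\sqrt{2\ln t/n_i}$ in every round $t$.*

*Proof.* Both instances have $R=1$, known capacities, and costs uniform on intervals of a common length, so they are regular. For a certain rival $j$, let $E$ be the event $\bar c_1-\alpha_1<\bar c_j-\alpha_j$. We show that, given the resampled costs, the expected allocation of agent 1 is almost surely $a+a'\mathbf 1_E$ for constants $a$ and $a'>0$.

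This suffices. The event $E$ has probability $1$ when agent 1 bids $\bar c_1$, and at most $\mu$ when he bids $\underline c_1$. So the higher cost sells more in expectation, which (2) forbids.

**(a)** Take $L=5$ and two agents with capacities $3$ and $2$. Costs are uniform on $[1.4,1.45]$, so $H_i=2\alpha_i-1.4\in[1.4,1.5]$. Agent 1 has rewards $0$ or $1$ with equal probability, and agent 2 always has reward $1$.

If the first reward of agent 1 is $0$, his index is below $0.6$ and he sells nothing more. Otherwise both indices equal $1+\sqrt{(\ln2)/2}>1.5$. He then sells his second unit at $t=2$ if $\alpha_1<\alpha_2$, and at $t=3$ if $\alpha_1>\alpha_2$.

If his second reward is $1$, he sells a third unit in both cases. If it is $0$, his index becomes $\frac12+\sqrt{\ln t}$. This is $1.33\ldots$ for $t=2$ and $1.54\ldots$ for $t=3$, so he sells a third unit only in the latter case. His expected allocation is $\frac74+\frac14\mathbf 1_E$, with $j=2$.

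**(b)** Take $L=14$ and three agents with capacities $4,6,6$. Their rewards are uniform on $\{0,\rho\}$, uniform on $\{0,1\}$, and always $0$, respectively. Agent $i$ has cost uniform on $[h_i-\varepsilon,h_i]$, so $H_i=h_i+\varepsilon-2(\bar c_i-\alpha_i)$ lies within $\varepsilon$ of $h_i$.

Write $\lambda_t=\sqrt{2\ln t}$, which lies in $(1.48,2.27)$ for the rounds $3\le t\le13$. Set
$$h_3=0.1,\qquad h_1=h_3+\lambda_{11}\big(2^{-1/2}-5^{-1/2}\big)=0.6691\ldots,$$
and take $(h_2,\rho)$ very close to $(0.2166,\,0.836)$. At $H_i=h_i$, the three agents always have positive scores. The scores that matter are these, to four decimals.

| Score | Agent | Record | $t=11$ | $t=12$ | $t=13$ |
|---|---|---|---|---|---|
| $A=\lambda_t/\sqrt2-h_1$ | 1 | $0,0$ | .8794 | .9072 | .9324 |
| $B=\rho/3+\lambda_t/\sqrt3-h_1$ | 1 | $0,0,\rho$ | .8739 | .8966 | .9172 |
| $C=\lambda_t/2-h_2$ | 2 | four zeros | .8784 | .8981 | .9159 |
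| $D=\lambda_t/\sqrt5-h_3$ | 3 | five zeros | .8794 | .8970 | .9129 |

*There is only one possible tie.* Choosing $(h_2,\rho)$ off finitely many lines excludes every tie that involves agent 2 or a non-zero record of agent 1. Any other tie requires $\lambda_t(n_1^{-1/2}-n_3^{-1/2})=h_1-h_3$ with $n_1\le3$ and $n_3\le5$. The bracket must then lie in $(0.25,0.39)$, so $(n_1,n_3)$ is $(1,2)$ or $(2,5)$. The first pair needs $\lambda_t=1.94\ldots$, which is strictly between $\lambda_6$ and $\lambda_7$. The second is the tie $A=D$ at $t=11$.

For small $\varepsilon$, the resampled costs therefore affect the run only through this tie. Agent 1 loses it on $E$, with $j=3$, and almost surely wins it otherwise. The tie decides a round only if the counts are $(2,4,5)$ and all rewards so far are zero, since a positive reward would put agent 2 ahead.

*This state has positive probability.* Suppose the first two rewards of agent 1 and the first four of agent 2 are zero. For $t\le10$ we have $A,C<D$. An agent who is short of his count in $(2,4,5)$ scores more than $D$, because $\lambda_t(1-5^{-1/2})>h_1-h_3$ and $\lambda_t(3^{-1/2}-5^{-1/2})>h_2-h_3$. So the counts at $t=11$ are $(2,4,5)$.

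*From this state, losing the tie sells more.*

- If agent 1 loses the tie, agent 3 is exhausted. Agent 1 wins round 12, and he wins round 13 exactly when his third reward is $\rho$. He sells $3.5$ units in expectation.
- If agent 1 wins the tie, agent 2 wins round 12. In round 13, agent 2 scores $0.79\ldots$ or $0.99\ldots$, according to his fifth reward. Agent 1 wins that round exactly when this reward is $0$ and his own third reward is $\rho$. He sells $3.25$ units in expectation.

Hence $a'>0$. ∎

## 7 Conclusion

For fixed rewards, 2D-OPT and 2D-UCB allocate by the same ranking rule applied to different tables. The first uses the expected rewards, and the second uses the running minima of the confidence bounds. Formula (3) then gives the monotonicity that both mechanisms need, in both private parameters. The reduction requires the table to be independent of the bids. A bonus that uses the round counter violates this requirement and can destroy truthfulness. It would be interesting to bound how much an agent can gain by misreporting in that case.
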